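\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FX}{\mathfrak{X}}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{Moment Sum-of-Squares Hierarchy for Gromov--Wasserstein:\\ Sharp Rates of Convergence}
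\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran, Nguyen and Soh defined a moment sum-of-squares (SOS) hierarchy for the Gromov--Wasserstein (GW) problem between compact metric measure spaces, and proved that it converges for every Lipschitz cost. We determine how fast. For spaces of covering dimensions $a$ and $b$ with $a+b>2$, the worst-case error at level $r$ is of order exactly $r^{-1/2-1/(a+b)}$. The usual distortion costs $|d_{\cX}^q-d_{\cY}^q|^p$ behave better: for $p\ge2$, $1\le a\le b$ and $b>2$, the order is $r^{-1/2-1/b}$, up to one logarithm when $a=b$. For $p=2$ and kernels of negative type, which includes the standard Euclidean GW problems, the error is at most $2/(2r-1)$ in every dimension, and no dimension-free bound has a better order. The upper bounds come from a finite de Finetti theorem that preserves both marginals. The lower bounds come from a bilinear form on the hypercube, given by an $N\times N$ matrix with bounded entries, whose SOS relaxation of degree proportional to $N$ has an error of order $N^{3/2}$.
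\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by finding the cheapest way to move one onto the other. This requires a price for moving mass between any two locations, and there is no natural price when the distributions live on unrelated spaces. The Gromov--Wasserstein (GW) problem \cite{Mem11} charges a transportation plan for the way it distorts distances between pairs of points instead. It is a standard tool for matching shapes, graphs and data sets.

Let $\bbX=(\cX,d_{\cX},\mu)$ and $\bbY=(\cY,d_{\cY},\nu)$ be compact metric spaces with Borel probability measures. Write $\cZ=\cX\times\cY$ and $z=(x,y)$, and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. The GW problem with cost $c:\cZ^2\to\RR$ is
\begin{equation}\label{eq:gw}
\gw:=\inf_{\pi\in\Pi(\mu,\nu)}\cE(\pi),\qquad \cE(\pi):=\iint c(z,z')\,d\pi(z)\,d\pi(z').
\end{equation}
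The main example is the \emph{$(p,q)$-distortion cost}
\begin{equation}\label{eq:distortion}
c(z,z')=|d_{\cX}(x,x')^q-d_{\cY}(y,y')^q|^p,\qquad p,q\ge1,
\end{equation}
for which $\gw^{1/p}$ is the GW distance.

\subsection{The GW problem and the moment-SOS hierarchy}

Problem \eqref{eq:gw} is a non-convex quadratic program, and local methods do not certify the quality of their output. For finite spaces, a semidefinite lower bound was proposed in \cite{CNKS24}. It was extended in \cite{TNS25a} to a moment sum-of-squares (SOS) hierarchy, with convergence rates for the discrete problem. In \cite{TNS25b}, Tran, Nguyen and Soh rewrote level $r$ as an optimization problem over probability measures on $\cZ^{2r}$, which makes sense for arbitrary $\mu$ and $\nu$. Their convergence theorem \cite[Theorem 4.2]{TNS25b} states that its value $\gw^{(r)}$ tends to $\gw$ whenever $c$ is Lipschitz. The proof fixes a discretization, lets $r\to\infty$, and then refines the discretization. It does not say which level is needed for a given accuracy.

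\subsection{Our contributions}

We replace this qualitative theorem by upper and lower bounds of the same order. For spaces of covering dimensions $a\le b$, the worst-case value of $\gw-\gw^{(r)}$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Cost & Spaces & Order of the error\\
\hline
any Lipschitz cost & $a+b>2$ & $r^{-1/2-1/(a+b)}$\\
distortion, $p\ge2$ & $1\le a<b$ and $b>2$ & $r^{-1/2-1/b}$\\
distortion, $p\ge2$ & $a=b>2$ & $r^{-1/2-1/b}$, up to a factor $\log r$\\
distortion, $p=2$ & negative type, unrestricted dimension & $r^{-1}$\\
\hline
\end{tabular}
\end{center}
The upper bounds cover all $a,b,p,q$, and their proofs round any feasible point of the relaxation to an exact coupling. The full statements are Theorems \ref{thm:lip}--\ref{thm:neg}. The ranges in which our bounds do not match are listed in Section \ref{sec:conclusion}.

\subsection{Notation and outline}

All spaces have diameter at most one. Products carry the sum of the metrics of their factors. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\log$ for the natural logarithm. The letters $C$ and $\gamma$ denote positive constants that may change from line to line and never depend on $r$. For an array $\Psi$ indexed by pairs of non-negative integers, put $\Delta\Psi(i,j)=\Psi(i,j)-\Psi(i-1,j)-\Psi(i,j-1)+\Psi(i-1,j-1)$, so that
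\begin{equation}\label{eq:sbp}
\Psi(k,l)=\Psi(k,0)+\Psi(0,l)-\Psi(0,0)+\sum_{i=1}^k\sum_{j=1}^l\Delta\Psi(i,j).
\end{equation}

Section \ref{sec:main} recalls the hierarchy, discusses related work and states the results. Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:cube} constructs hard quadratic problems on the hypercube, and Section \ref{sec:lower} turns them into GW instances.

\section{The Moment-SOS Hierarchy and its Rate of Convergence}\label{sec:main}

Let $\bP$ be a probability measure on $\cZ^{2r}$, and let $(Z_1,\dots,Z_{2r})\sim\bP$ with $Z_i=(X_i,Y_i)$. The feasible set $\Pi_r(\mu,\nu)$ of \cite[Section 4]{TNS25b} is defined by three conditions.
\begin{description}
\item[(Sym)] The sequence $Z_1,\dots,Z_{2r}$ is exchangeable.
\item[(Mar)] Conditionally on $Z_2,\dots,Z_{2r}$, the law of $X_1$ is $\mu$ and the law of $Y_1$ is $\nu$.
\item[(PSD+)] For $0\le t\le r$ and all bounded measurable $f$ and $g$ with $g\ge0$,
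\[
\EE\big[f(Z_1,\dots,Z_t)\,f(Z_{t+1},\dots,Z_{2t})\,g(Z_{2t+1},\dots,Z_{2r})\big]\ge0 .
\]
\end{description}
The relaxation and its error are
\[
\gw^{(r)}:=\inf_{\bP\in\Pi_r(\mu,\nu)}\EE\,c(Z_1,Z_2),\qquad \gap_r:=\gw-\gw^{(r)} .
\]
We have $\gap_r\ge0$ because $\pi^{\otimes2r}$ is feasible for every coupling $\pi$.

\medskip
{\bf Related work.} Bounding $\gap_r$ amounts to approximating the law of $(Z_1,Z_2)$ by a mixture of products $\pi\otimes\pi$ in which every $\pi$ is a coupling. The classical finite de Finetti theorems \cite{DF80,GJK24} mix over empirical measures, and these violate the marginal constraints. Mixing over conditional laws preserves the constraints. This idea is the correlation rounding of \cite{BRS11,RT12}, and it underlies the de Finetti theorems of \cite{BH13,BBFS22,BGK23,ZKSP26}. On an alphabet of size $M$ its standard analysis gives the error $\sqrt{(\log M)/r}$, which cannot lead to a rate better than $r^{-1/2}$. We use the same rounding, but show that $\log M$ can be replaced by $\log(1+M/r)$. Chaining over scales, in the manner of Dudley, then gives the sharp exponent.

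Hur, Khoo and Wang \cite{HKW26} recently introduced a different hierarchy of lower bounds for $(p,q)=(2,1)$, based on distance profiles. For subsets of $\RR^a$ and $\RR^b$ they bound its error at order $k$ by $O(\sqrt{(a+b)/k})$. Its higher levels are polynomial optimization problems over couplings, so they are not directly comparable with the convex programs studied here.

Our lower bounds start from the 3XOR instances of Grigoriev and Schoenebeck \cite{Gri01,Sch08}, as do the SOS lower bounds for graph isomorphism in \cite{OWWZ14}. Limits of correlation rounding were obtained from spin glasses in \cite{JKR19}, and SOS gaps for dense problems from birthday repetition in \cite{MR17}. We pass from a sparse to a dense problem through a random embedding of $\ell_2$ into $\ell_1$. Such embeddings were used in \cite{BGGLT19} to transfer hardness between matrix norms. The additional step here is to carry an SOS solution through the embedding while losing only a constant factor in the degree.

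\subsection{Main results}

\begin{definition}
For $a\ge0$ and $K\ge1$, the class $\FX(a,K)$ consists of the compact metric measure spaces of diameter at most one that can be covered by at most $K\eps^{-a}$ closed balls of radius $\eps$, for every $\eps\in(0,1]$.
\end{definition}

No regularity is required of the measure. By symmetry we may always assume $a\le b$.

\begin{theorem}[Lipschitz costs]\label{thm:lip}
Let $0\le a\le b$ and $d=a+b$.
\begin{enumerate}
\item[(i)] If $\bbX\in\FX(a,K)$, $\bbY\in\FX(b,K)$ and $c$ is $1$-Lipschitz, then for all $r\ge2$,
\[
\gap_r\le C_dK\cdot\begin{cases} r^{-1}&\text{if } d<2,\\ r^{-1}\log r&\text{if } d=2,\\ r^{-1/2-1/d}&\text{if } d>2.\end{cases}
\]
\item[(ii)] Suppose $b\ge1$. For every $r\ge1$ there are finite spaces $\bbX\in\FX(a,2)$, $\bbY\in\FX(b,2)$ and a $1$-Lipschitz cost with $\gap_r\ge\gamma\,r^{-1/2-1/d}$, where $\gamma$ is an absolute constant.
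\item[(iii)] Suppose $b\ge1$ and $a>0$, and let $\vartheta(r)\to0$. There are $K=K(a,b)$, a single pair $\bbX\in\FX(a,K)$, $\bbY\in\FX(b,K)$ and a single Lipschitz cost such that $\gap_r\ge\vartheta(r)\,r^{-1/2-1/d}$ for infinitely many $r$.
\end{enumerate}
\end{theorem}

Note that $d>2$ implies $b>1$, so (i) and (ii) match for every pair of dimensions with $d>2$. For distortion costs, $a+b$ can be replaced by an effective dimension that is never larger.

\begin{theorem}[Distortion costs]\label{thm:dist}
Let $c$ be the cost \eqref{eq:distortion}, let $0\le a\le b$, and put $d=\max\{a,b,(a+b)/p\}$.
\begin{enumerate}
\item[(i)] If $\bbX\in\FX(a,K)$ and $\bbY\in\FX(b,K)$, then for all $r\ge2$,
\[
\gap_r\le C_{a,b,p,q}\,K\cdot\begin{cases} r^{-1}&\text{if } d<2,\\ r^{-1}\log^2 r&\text{if } d=2,\\ r^{-1/2-1/d}\log r&\text{if } d>2.\end{cases}
\]
In the last case the logarithm can be dropped if only one of $a$, $b$, $(a+b)/p$ equals $d$.
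\item[(ii)] Suppose that $p>1$ and $a\ge1$, or that $p=1$ and $b>0$. There are $K$ and $\gamma$, depending only on $a,b,p,q$, such that for every $r\ge1$ some finite spaces $\bbX\in\FX(a,K)$ and $\bbY\in\FX(b,K)$ satisfy $\gap_r\ge\gamma\,r^{-1/2-1/b}$.
\end{enumerate}
\end{theorem}

We say that $d_{\cX}^q$ has \emph{negative type} if $d_{\cX}(x,x')^q=\|\varphi(x)-\varphi(x')\|^2$ for a map $\varphi$ into a Hilbert space. By Schoenberg's theorem this holds for subsets of Hilbert spaces when $q\le2$.

\begin{theorem}[Negative type]\label{thm:neg}
Let $c$ be the cost \eqref{eq:distortion} with $p=2$ and $q\ge1$, and let $r\ge1$.
\begin{enumerate}
\item[(i)] If $d_{\cX}^q$ and $d_{\cY}^q$ have negative type, then $\gap_r\le2/(2r-1)$.
\item[(ii)] There are finite spaces of this kind with $\gap_r\ge\gamma/r$, where $\gamma$ is an absolute constant.
\end{enumerate}
\end{theorem}

\section{From Feasible Measures to Couplings}\label{sec:upper}

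Fix $\bP\in\Pi_r(\mu,\nu)$. For $0\le k<2r$, let $\cF_k$ be the $\sigma$-field generated by $Z_1,\dots,Z_k$, and let $\pi_k$ be the conditional law of $Z_{2r}$ given $\cF_k$. By (Sym), $\pi_k$ is also the conditional law of every $Z_i$ with $i>k$. By (Sym) and (Mar), $\pi_k\in\Pi(\mu,\nu)$ almost surely.

For $r\ge2$ put $\ell=\lfloor2r/3\rfloor$, so that $\ell\ge r/2$, and define the signed measure
\[
\Gamma:=\frac1\ell\sum_{k=\ell}^{2\ell-1}\EE[\pi_k\otimes\pi_k]-\bP|_{\cZ^2}.
\]
Since $\cE(\pi_k)\ge\gw$, we have
\begin{equation}\label{eq:round}
\gw-\EE\,c(Z_1,Z_2)\le\int c\,d\Gamma .
\end{equation}
It therefore suffices to bound the right-hand side uniformly in $\bP$. The next lemma controls the same measure $\Gamma$ at every resolution.

\begin{lemma}\label{lem:definetti}
Let $Q:\cZ\to\{1,\dots,M\}$ be measurable, and let $F:\{1,\dots,M\}^2\to[-1,1]$. Then
\[
\Big|\int F(Q(z),Q(z'))\,d\Gamma\Big|\le\omega(M):=\sqrt{\frac8r\log\Big(1+\frac Mr\Big)} .
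\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:definetti}]
Put $W_i=Q(Z_i)$, let $H_k=H(W_{2r}\mid\cF_k)$ be the conditional entropy, and let $T=1+\#\{i<\ell:W_i=W_{2r}\}$. We compare both $H_\ell$ and $H_{2\ell}$ with $\EE\log T$.

Laplace's estimator $m\mapsto(1+\#\{i<\ell:W_i=m\})/(\ell-1+M)$ is an $\cF_\ell$-measurable probability vector. Entropy is at most cross-entropy, so
\[
H_\ell\le\EE\log\frac{\ell-1+M}{T}.
\]
Next let $\hat p$ be the empirical law of $W_{2\ell+1},\dots,W_{3\ell}$. Its conditional expectation given $\cF_{2\ell}$ is the conditional law of $W_{2r}$. Concavity of entropy and then (Sym) give
\[
H_{2\ell}\ge\EE H(\hat p)=\frac1\ell\sum_{i=2\ell+1}^{3\ell}\EE\log\frac1{\hat p(W_i)}=\EE\log\frac\ell T .
\]
Hence $H_\ell-H_{2\ell}\le\log(1+M/\ell)$.

Since $W_{k+1}$ is a function of $Z_{k+1}$, we have $I(W_{k+1};W_{2r}\mid\cF_k)\le H_k-H_{k+1}$. This mutual information is the expected relative entropy of the conditional law of $(W_{k+1},W_{2r})$ with respect to $Q_\#\pi_k\otimes Q_\#\pi_k$. For $k<2\ell$ the unconditional law of $(Z_{k+1},Z_{2r})$ is $\bP|_{\cZ^2}$. Averaging over $k$ and using the inequalities of Pinsker and Jensen, we bound the integral by $\sqrt{(2/\ell)\log(1+M/\ell)}$. This is at most $\omega(M)$ because $\ell\ge r/2$.
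\end{proof}

We apply the lemma along nested nets. For $i\ge0$ choose a $2^{-i}$-net of $\cX$ with at most $K2^{ai}$ points, taking a single point for $i=0$. Fix a large integer $L$. Let $\sigma_L(x)$ be a nearest point to $x$ in the $L$-th net. For $i<L$, let $\sigma_i(x)$ be a nearest point to $\sigma_{i+1}(x)$ in the $i$-th net. Ties are broken by a fixed order. Then $\sigma_0$ is constant, $\sigma_{i-1}$ is a function of $\sigma_i$, and $d_{\cX}(\sigma_ix,\sigma_{i-1}x)\le2^{1-i}$. Define $\tau_j$ on $\cY$ in the same way, and put
\[
c_{ij}(z,z'):=c\big((\sigma_ix,\tau_jy),(\sigma_ix',\tau_jy')\big).
\]
For Lipschitz $c$ we have $\|c-c_{LL}\|_\infty=O(2^{-L})$. So it suffices to bound $\int c_{LL}\,d\Gamma$ uniformly in $L$.

Two elementary estimates will be used. The first is $\omega(tM)\le\sqrt t\,\omega(M)$ for $t\ge1$. The second is that, for $R\ge1$,
\begin{equation}\label{eq:sum}
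\sum_{t\ge0}2^{-t}\sqrt{\log(1+2^{dt}/R)}\le C_d\cdot\begin{cases}R^{-1/2}&\text{if }d<2,\\R^{-1/2}\log(2R)&\text{if }d=2,\\R^{-1/d}&\text{if }d>2.\end{cases}
\end{equation}
Indeed, each term is at most $R^{-1/2}2^{t(d/2-1)}$, which settles $d<2$. For $d\ge2$ use this bound while $2^{dt}\le R$. The remaining terms decay geometrically from a first term of order $R^{-1/d}$.

\begin{proof}[Proof of Theorem \ref{thm:lip}(i)]
The function $c_{00}$ is constant and $\Gamma$ has total mass zero. The difference $c_{ii}-c_{i-1,i-1}$ is bounded by $8\cdot2^{-i}$. It depends on each of its two arguments only through $(\sigma_i,\tau_i)$, which takes at most $K^22^{di}$ values. By Lemma \ref{lem:definetti},
\[
\int c_{LL}\,d\Gamma\le8K\sum_{i\ge1}2^{-i}\omega(2^{di}).
\]
Now apply \eqref{eq:sum} with $R=r$, and then \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(i)]
Both probability measures in the definition of $\Gamma$ give $(x,x')$ the law $\mu\otimes\mu$ and $(y,y')$ the law $\nu\otimes\nu$. Thus $c_{L0}$, $c_{0L}$ and $c_{00}$ integrate to zero. By \eqref{eq:sbp}, $\int c_{LL}\,d\Gamma=\sum_{i,j=1}^L\int\Delta c_{ij}\,d\Gamma$.

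Let $h(t)=|t|^p$ and $\theta=\min\{p-1,1\}$. Pointwise, $\Delta c_{ij}$ has the form
\[
h(t+u+v)-h(t+u)-h(t+v)+h(t),\qquad |u|\le4q2^{-i},\quad|v|\le4q2^{-j},
\]
with all four arguments in $[-1,1]$. On this interval $h'$ is $\theta$-H\"older if $p>1$, and bounded if $p=1$. Integrating $h'$ along either increment gives
\[
|\Delta c_{ij}|\le C2^{-e(i,j)},\qquad e(i,j):=\max\{i,j\}+\theta\min\{i,j\}.
\]
Put $s(i,j)=d\,e(i,j)-ai-bj$. This function is linear on each of the cones $\{i\le j\}$ and $\{i\ge j\}$ of the positive quadrant. It is non-negative at $(1,0)$, $(1,1)$ and $(0,1)$, and hence everywhere. Since $(\sigma_i,\tau_j)$ takes at most $K^22^{ai+bj}$ values, Lemma \ref{lem:definetti} yields
\begin{equation}\label{eq:double}
\int c_{LL}\,d\Gamma\le\frac{CK}{\sqrt r}\sum_{i,j\ge1}2^{-e(i,j)}\sqrt{\log\big(1+2^{d\,e(i,j)-s(i,j)}/r\big)} .
\end{equation}
There are $O(1+t)$ pairs with $\lfloor e(i,j)\rfloor=t$. Dropping $s$, we obtain the sum in \eqref{eq:sum} with an extra weight $1+t$. In the proof of \eqref{eq:sum} this weight costs a constant factor if $d<2$, and a factor $O(\log r)$ otherwise. This proves the three bounds.

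Suppose now that $d>2$ and that only one of $a$, $b$, $(a+b)/p$ equals $d$. Then $s$ vanishes on exactly one of the three rays, so $s(i,j)$ is at least a constant times the distance from $(i,j)$ to that ray. The function $e$ is Lipschitz and grows linearly along the ray. Hence the pairs with $\lfloor e\rfloor=t$ and $\lfloor s\rfloor=m$ lie in a disc of radius $O(1+m)$. By \eqref{eq:sum} with $R=2^mr$, the sum in \eqref{eq:double} is at most
\[
C\sum_{m\ge0}(1+m)^2(2^mr)^{-1/d}\le Cr^{-1/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}(i)]
Let $\varphi$ and $\psi$ be the Hilbert space maps for $d_{\cX}^q$ and $d_{\cY}^q$. Their images have diameter at most one. By Jung's theorem we may translate them so that $\|\varphi\|^2,\|\psi\|^2\le1/2$. Put $\Phi(z)=\varphi(x)\otimes\psi(y)$, so that $\|\Phi\|^2\le1/4$. Expanding the squares shows that $c(z,z')+8\langle\Phi(z),\Phi(z')\rangle$ is a sum of functions, each of which omits one of the variables $x,y,x',y'$.

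Let $k=2r-1$. Such functions have the same integral under $\bP|_{\cZ^2}$ as under $\EE[\pi_k\otimes\pi_k]$. For example, both measures give $(x,z')$ the law $\mu\otimes\pi_0$. With $m=\int\Phi\,d\pi_k$ and $s=\EE\langle\Phi(Z_1),\Phi(Z_2)\rangle$, it follows that
\[
\gw-\EE\,c(Z_1,Z_2)\le\EE\,\cE(\pi_k)-\EE\,c(Z_1,Z_2)=8\big(s-\EE\|m\|^2\big).
\]
Applying (PSD+) with $t=1$ to each coordinate of $\Phi$ gives $s\ge0$. The average $V=\frac1k\sum_{i\le k}\Phi(Z_i)$ is $\cF_k$-measurable, so $\EE\langle m,V\rangle=\EE\langle\Phi(Z_{2r}),V\rangle=s$. Also $\EE\|V\|^2\le s+1/(4k)$. Therefore
\[
0\le\EE\|m-V\|^2\le\EE\|m\|^2-s+\frac1{4k},
\]
and the error is at most $2/k$.
\end{proof}

\section{Hard Instances on the Hypercube}\label{sec:cube}

We identify a function on $\{\pm1\}^M$ with its multilinear polynomial, and write $w_S=\prod_{l\in S}w_l$.

\begin{definition}
A \emph{pseudo-expectation of order $D$} is a linear functional $\Lambda$ on the real functions on $\{\pm1\}^M$ such that $\Lambda(1)=1$ and $\Lambda(f^2)\ge0$ whenever $\deg f\le D$.
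\end{definition}

Such a functional satisfies the Cauchy--Schwarz inequality on polynomials of degree at most $D$. In particular $|\Lambda(w_S)|\le1$ for $|S|\le2D$. The values $\Lambda(w_S)$ with $|S|>2D$ are unconstrained. If we set them to zero, then
\begin{equation}\label{eq:crude}
|\Lambda(F)|\le2^M\,\EE_{\rm unif}|F|\qquad\text{for every function }F,
\end{equation}
where $\EE_{\rm unif}$ is the uniform average over the cube. We use the following known result.

\begin{theorem}[\cite{Gri01,Sch08}]\label{thm:xor}
There are a positive integer $\Delta_0$ and a constant $\delta_0>0$ with the following property. For every large $n$ there is a system of $m=\Delta_0n$ equations $x_ix_jx_k=\theta_e$, with $\theta_e\in\{\pm1\}$, such that every $x\in\{\pm1\}^n$ violates at least $m/3$ of them, while some pseudo-expectation $\Lambda_0$ of order at least $\delta_0n$ satisfies $\Lambda_0(x_ix_jx_k)=\theta_e$ for all of them.
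\end{theorem}

We first express this as the maximization of a Euclidean norm.

\begin{lemma}\label{lem:sparse}
There is $\delta>0$ such that for every large multiple $M$ of $5\Delta_0$ some $A\in\RR^{M\times M}$ has the following properties.
\begin{enumerate}
\item[(a)] $\|A\|\le1$, and every row and column of $A$ has $\ell_1$ norm at most $2$.
\item[(b)] $\|Aw\|^2\le\frac{29}{30}M$ for all $w\in[-1,1]^M$.
\item[(c)] Some pseudo-expectation $\Lambda$ of order $D\ge\delta M$ on $\{\pm1\}^M$ satisfies $\Lambda(\|Aw-w\|^2)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Take the system of Theorem \ref{thm:xor} with $M=5m$. For $x_0\in\RR$, $x\in\RR^n$ and $\zeta\in\RR^m$, let $y(x_0,x,\zeta)\in\RR^M$ consist of one block
\[
y_e=(\theta_ex_i,\;x_j,\;x_k,\;-x_0,\;\zeta_e)
\]
for each equation. Let $P_2$ be the orthogonal projection onto the subspace of all such vectors. It replaces the copies of each variable by their average, with the appropriate signs. Let $P_1$ act on every block as $I-hh^\top/8$, where $h=(1,1,1,1,-2)$. This is also an orthogonal projection. Put $A=P_1P_2$. The rows and columns of $P_1$ have $\ell_1$ norm $3/2$, and those of $P_2$ have $\ell_1$ norm $1$. This gives (a).

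If $w\in[-1,1]^M$, then $P_2w=y(x_0,x,\zeta)$ with all variables in $[-1,1]$. The function $\|P_1y\|^2$ is convex and even, so to prove (b) we may assume that the variables are signs and that $x_0=1$. Then $\|P_1y\|^2=M-\frac18\sum_e\langle h,y_e\rangle^2$. The first four entries of $y_e$ sum to $\pm2$ if equation $e$ holds, and to $0$ or $\pm4$ otherwise. In the second case $\langle h,y_e\rangle^2\ge4$. Hence $\|P_1y\|^2\le M-m/6=\frac{29}{30}M$.

For (c), let $\zeta_e(x)$ be the sign of $\theta_ex_i+x_j+x_k-1$, with $\operatorname{sign}0=1$. Define $\Lambda(F)=\Lambda_0\big(F(y(1,x,\zeta(x)))\big)$. Each coordinate of $y$ has degree at most three in $x$, so the order drops by at most a constant factor. After this substitution, $\|Aw-w\|^2$ becomes $\frac18\sum_e\langle h,y_e\rangle^2$, and
\[
0\le\langle h,y_e\rangle^2\le18(1-\theta_ex_ix_jx_k).
\]
A non-negative function of three signs is the square of a polynomial of degree at most three. So $\Lambda_0$ preserves both inequalities, and (c) follows.
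\end{proof}

For $J\in\RR^{N\times N}$ write $\opt(J)=\max\{u^\top Jv:u,v\in[-1,1]^N\}$. The following is the main result of this section.

\begin{proposition}\label{prop:dense}
There are absolute constants $C_0,\gamma_0>0$ such that for every $N\ge C_0$ there are a matrix $J\in[-1,1]^{N\times N}$ with $\|J\|\le C_0\sqrt N$ and a pseudo-expectation $\Lambda_J$ of order at least $\gamma_0N$ on $\{\pm1\}^{2N}$ satisfying
\[
\Lambda_J(u^\top Jv)\ge\opt(J)+\gamma_0N^{3/2}.
\]
\end{proposition}

The matrix is essentially $GA$ for a random sign matrix $G$, so that maximizing over $u$ computes a multiple of $\|Av\|$. The best response $u=\operatorname{sign}(GAv)$ has very high degree and cannot be substituted into $\Lambda$. We replace the sign by a trigonometric polynomial. The high-degree part of the result is then small enough to beat the factor $2^M$ in \eqref{eq:crude}.

\begin{proof}[Proof of Proposition \ref{prop:dense}]
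Throughout, $N$ is large and $\kappa=\sqrt{2/\pi}$. Let $M$ be the largest multiple of $5\Delta_0$ not exceeding $\gamma_1N$, where the absolute constant $\gamma_1\le1$ is chosen in Step 1. Take $A$, $\Lambda$ and $D$ from Lemma \ref{lem:sparse}, normalized so that \eqref{eq:crude} holds.

\emph{Step 1 (The matrix).} Let $G_0\in\{\pm1\}^{N\times M}$ be uniformly random. With probability tending to one, $\|G_0\|\le C\sqrt N$ \cite[Theorem 4.4.5]{Ver18}. Consider the at most $4^M$ vectors $y=\operatorname{diag}(\sigma)Aw$ with $\sigma,w\in\{\pm1\}^M$. They satisfy $\|y\|\le0.984\sqrt M$ and $\|y\|_\infty\le2$.

Let $g$ be a row of $G_0$. By the $L^1$ Berry--Esseen theorem \cite[Chapter 4]{CGS11}, the $1$-Wasserstein distance from the law of $\langle g,y\rangle$ to $\mathcal N(0,\|y\|^2)$ is at most $C\sum_l|y_l|^3/\|y\|^2\le2C$. Thus $\EE|\langle g,y\rangle|\le\kappa\|y\|+2C$. The variables $|\langle g,y\rangle|$ are independent over the rows and have sub-Gaussian norm $O(\sqrt M)$. Hoeffding's inequality gives
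\[
\PP\big(\|G_0y\|_1>0.99\,\kappa N\sqrt M\big)\le2e^{-\gamma_2N}
\]
with $\gamma_2$ absolute. Choose $\gamma_1=\min\{1,\gamma_2/2\}$ and take a union bound. We obtain a matrix $G_0$ such that every $G=G_0\operatorname{diag}(\sigma)$ satisfies
\begin{equation}\label{eq:sound}
\|G\|\le C\sqrt N,\qquad \max_{u\in[-1,1]^N,\;w\in[-1,1]^M}u^\top GAw\le0.99\,\kappa N\sqrt M .
\end{equation}
From now on $N\le CM$.

\emph{Step 2 (A candidate functional).} Fix a real trigonometric polynomial $\phi$, of any period, with $|\phi|\le1$ and $\EE[\xi\phi(\xi)]>0.996\,\kappa$ for a standard normal $\xi$. Since $\EE|\xi|=\kappa$, a high-order Fej\'er mean of a square wave of large period will do. By the Fej\'er--Riesz theorem, $1-\phi^2=|\chi|^2$ for a complex trigonometric polynomial $\chi$.

Put $\xi_j(w)=(Gw)_j/\sqrt M$ and $\phi_j=\phi(\xi_j)$. For fixed $w$ and uniformly random $\sigma$, the variable $\xi_j(w)$ is a normalized sum of $M$ independent signs. So the average of $\sum_j\xi_j\phi_j$ over $\sigma$ is a constant function of $w$. By the central limit theorem and uniform integrability, the constant is at least $0.996\,\kappa N$. By linearity of $\Lambda$ we can fix $\sigma$ with $\Lambda(\sum_j\xi_j\phi_j)\ge0.996\,\kappa N$.

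Given $w$, let $\EE_u$ denote expectation over independent signs $u_j$ with means $\phi_j(w)$. For a function $F(u,w)$ define $\Lambda_1(F)=\Lambda(\EE_uF)$. Then
\begin{equation}\label{eq:complete}
\Lambda_1(1)=1,\qquad\Lambda_1(\|Aw-w\|^2)=0,\qquad\Lambda_1(u^\top Gw)\ge0.996\,\kappa N\sqrt M .
\end{equation}

\emph{Step 3 (Approximate positivity).} We claim that, for a small absolute constant $\eta>0$ and $k=\lfloor\eta M\rfloor$,
\begin{equation}\label{eq:almost}
\Lambda_1(f^2)\ge-e^{-M}\,\EE_{\rm unif}f^2\qquad\text{whenever }\deg f\le k .
\end{equation}
Assume $\eta\le\min\{1,\delta/2\}$. Write $f=\sum f_{S,T}w_Su_T$ and normalize it so that $\sum f_{S,T}^2=1$. The products $\prod_{j\in R}(u_j-\phi_j)$ are orthogonal under $\EE_u$, with squared norms $\prod_{j\in R}|\chi(\xi_j)|^2$. Expanding $f$ in them gives
\[
\EE_uf^2=\sum_{R\subset\{1,\dots,N\}}|h_R|^2,\qquad h_R(w):=\sum_{S}\sum_{T\supset R}f_{S,T}\,w_S\prod_{j\in T\setminus R}\phi(\xi_j)\prod_{j\in R}\chi(\xi_j).
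\]
Now expand $\phi$ and $\chi$ into exponentials. Each $h_R$ becomes a linear combination of functions $w_Se^{\mathrm i\langle\lambda,w\rangle}$ with $|S|\le k$ and $\lambda=G^\top t/\sqrt M$. Here $t\in\RR^N$ has at most $k$ non-zero entries, each a frequency of $\phi$ or $\chi$. By \eqref{eq:sound}, $\|\lambda\|^2\le C_1k$. The absolute values of the coefficients in this combination sum to at most $2^{M+N}C^k\le e^{C_2M}$. Neither $C_1$ nor $C_2$ depends on $\eta$.

We have $e^{\mathrm i\langle\lambda,w\rangle}=\prod_l(\cos\lambda_l+\mathrm iw_l\sin\lambda_l)$. The squared moduli of its coefficients form the law of a random set that contains each $l$ independently with probability $\sin^2\lambda_l\le\lambda_l^2$. Let $m=\lceil D/2\rceil$. The probability that this set has at least $m$ elements is at most
\[
\frac{\|\lambda\|^{2m}}{m!}\le\Big(\frac{eC_1k}{m}\Big)^m\le\rho^{\delta M/2},\qquad\rho:=\frac{2eC_1\eta}{\delta},
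\]
provided $\rho<1$. Multiplication by $w_S$ permutes the monomials and raises degrees by at most $k\le D/2$. Let $h_R'$ be the part of $h_R$ of degree at most $D$. In $L^2$ of the uniform measure we conclude that
\[
\|h_R'\|_2\le\|h_R\|_2\le e^{C_2M},\qquad\|h_R-h_R'\|_2\le e^{C_2M}\rho^{\delta M/4}.
\]
Splitting $h_R'$ into real and imaginary parts shows that $\Lambda(|h_R'|^2)\ge0$. Apply \eqref{eq:crude} to $|h_R|^2-|h_R'|^2$ and sum over $R$. This gives
\[
\Lambda_1(f^2)\ge-2^N\cdot2^M\cdot2e^{2C_2M}\rho^{\delta M/4}.
\]
Since $N\le CM$, the right-hand side is at least $-e^{-M}$ when $\eta$ is a small enough constant. This proves \eqref{eq:almost}.

\emph{Step 4 (Exact positivity).} By \eqref{eq:almost}, $\Lambda_2=(\Lambda_1+e^{-M}\EE_{\rm unif})/(1+e^{-M})$ is a pseudo-expectation of order $k$. By \eqref{eq:complete} we have $\Lambda_2(\|Aw-w\|^2)\le4Me^{-M}$, so Cauchy--Schwarz gives
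\[
\big|\Lambda_2\big(u^\top G(Aw-w)\big)\big|^2\le N\|G\|^2\cdot4Me^{-M}=o(1).
\]
Using \eqref{eq:complete} again, $\Lambda_2(u^\top GAw)\ge0.995\,\kappa N\sqrt M$.

Let $J$ be $\frac12GA$ padded with $N-M$ zero columns. Its entries lie in $[-1,1]$ by Lemma \ref{lem:sparse}(a), and $\|J\|\le C\sqrt N$. Obtain $\Lambda_J$ from $\Lambda_2$ by substituting $v=(w,1,\dots,1)$. Comparison with \eqref{eq:sound} completes the proof.
\end{proof}

\section{From the Hypercube to Metric Measure Spaces}\label{sec:lower}

All our feasible measures come from the following construction.

\begin{lemma}\label{lem:transfer}
Let $\cZ$ be countable. Suppose that for each $w\in\{\pm1\}^M$ we have a coupling $\pi_w\in\Pi(\mu,\nu)$, and that for each $z$ the function $w\mapsto\pi_w(z)$ is a non-negative multiple of $1$, or of $1\pm w_l$ for some $l$. If $\Lambda$ is a pseudo-expectation of order $2r$, then $\gw^{(r)}\le\Lambda(\cE(\pi_w))$.
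\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Put $\bP(z_1,\dots,z_{2r})=\Lambda(\prod_i\pi_w(z_i))$. This is a finite linear combination of the measures $\pi_w^{\otimes2r}$, with coefficients summing to one. So it has mass one, satisfies the linear conditions (Sym) and (Mar), and has objective value $\Lambda(\cE(\pi_w))$. The integral in (PSD+) equals
\[
\sum_{z_{2t+1},\dots,z_{2r}}g(z_{2t+1},\dots,z_{2r})\;\Lambda\Big(\Big(\int f\,d\pi_w^{\otimes t}\Big)^2\prod_{i>2t}\pi_w(z_i)\Big).
\]
Since $1\pm w_l=\frac12(1\pm w_l)^2$, the argument of $\Lambda$ is the square of a polynomial of degree at most $2r-t$. Hence the integral is non-negative. The case $t=0$ shows that $\bP\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}(ii)]
Apply Lemma \ref{lem:sparse} with $2r/\delta\le M\le Cr$, and let $A_j$ be the columns of $A$. Let $\cX=\{\pm1\}$, with its two points at distance one, and let $\cY=\{1,\dots,M\}\times\{\pm1\}$. Both carry the uniform measure. For $y=(j,\beta)$ and $y'=(j',\beta')$ put
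\[
d_{\cY}(y,y')^q=\tfrac12\one[y\ne y']+\tfrac18\|\beta A_j-\beta'A_{j'}\|^2 .
\]
This kernel has negative type. All non-zero distances lie in $[1/2,1]$, so $d_{\cY}$ is a metric.

Write $\alpha$ for the point of $\cX$, so that $d_{\cX}^q=(1-\alpha\alpha')/2$. Given a coupling $\pi$, put $w_j=\EE_\pi[\alpha\beta\mid j]$. Since $\EE_\pi\alpha=0$,
\[
\cE(\pi)=\mathrm{const}-\frac12\sum_{y_0\in\cY}\big(\EE_\pi\,\alpha\one[y=y_0]\big)^2-\frac{\|Aw\|^2}{4M^2}.
\]
The sum over $y_0$ is at most $1/(2M)$. Equality holds for the couplings $\pi_w$ given by $\alpha=\beta w_j$ with $w\in\{\pm1\}^M$. Lemma \ref{lem:sparse}(c) and Cauchy--Schwarz give $\Lambda(\|Aw\|^2)=M$. Lemmas \ref{lem:sparse}(b) and \ref{lem:transfer} now yield $\gap_r\ge1/(120M)$.
\end{proof}

In the rest of this section, $N$ is the least power of two with $N\ge\max\{C_0,2r/\gamma_0\}$, so that $N\le Cr$. We take $J$ and $\Lambda_J$ from Proposition \ref{prop:dense}.

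For $b>0$ we use the ultrametric $\varrho_b(i,j)=2^{-k/b}$ on $\{0,1\}^s$, where $k$ is the first position at which $i$ and $j$ differ. Its balls are the sets of strings with a given prefix. It follows that at most $t^{-b}$ balls of radius $t\le1$ cover the space, and that each has uniform measure at most $2^{-s}+2t^b$.

\subsection{Lipschitz costs}

At scale $\eps$ the product $\cZ$ has about $\eps^{-(a+b)}$ cells, and we attach one variable to each. The difficulty is that a coupling can concentrate on far fewer cells, which pushes the variables outside $[-1,1]$. A penalty at finer scales prevents this.

\begin{proof}[Proof of Theorem \ref{thm:lip}(ii)]
Write $2N=2^s$ and index the coordinates of $w=(u,v)$ by $\{0,1\}^s$. Let $\bar J$ be the symmetric matrix with $w^\top\bar Jw=u^\top Jv$. Its entries lie in $[-\frac12,\frac12]$. Put
\[
s_2=\lceil sb/d\rceil,\qquad s_1=s-s_2,\qquad\eps=2^{-s_2/b}.
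\]
Then $s_2\ge s/2$ and $\frac122^{-s/d}\le\eps\le2^{-s/d}$.

Let $\cX=\{0,1\}^{s_1}\times\{\pm1\}$ and $\cY=\{0,1\}^s\times\{\pm1\}$, with uniform measures. Points with different signs are at distance one. For equal signs we use $\varrho_a$ on $\cX$ and $\varrho_b$ on $\cY$. (If $a=0$, then $s_1=0$ and $\cX$ has two points.) These spaces lie in $\FX(a,2)$ and $\FX(b,2)$. Distinct points of $\cX$ are at distance at least $\eps$.

For $z=((i,\alpha),(j,\beta))$, let the label $l(z)\in\{0,1\}^s$ consist of the first $s_2$ digits of $j$ followed by $i$. For a constant $\eta\in(0,1]$ chosen below, define
\[
2c(z,z')=\varrho_b(j,l(z))-\eta\eps\,\alpha\beta\alpha'\beta'\,\bar J_{l(z),l(z')} .
\]
The right-hand side takes values in $[-\eps/2,3\eps/2]$. Points of $\cZ$ at distance less than $\eps$ have the same label and the same signs. Hence $c$ is $1$-Lipschitz, and $|c|\le1$.

For $w\in\{\pm1\}^{2N}$ let $\pi_w(z)=2^{-s-2}\,\one[j=l(z)]\,(1+\alpha\beta w_j)$. The condition $j=l(z)$ says that $i$ consists of the last $s_1$ digits of $j$, so both marginals are uniform. Moreover $2\cE(\pi_w)=-\eta\eps4^{-s}w^\top\bar Jw$. By Lemma \ref{lem:transfer},
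\begin{equation}\label{eq:relaxed}
2\gw^{(r)}\le-\eta\eps4^{-s}\big(\opt(J)+\gamma_0N^{3/2}\big).
\end{equation}

Now let $\pi$ be any coupling, and put
\[
w_l=2^s\,\EE_\pi\big[\alpha\beta\,\one[l(z)=l]\big],\qquad m_l=\big(\pi(l(z)=l)-2^{-s}\big)_+,\qquad e_l=2^sm_l .
\]
Since $|w_l|\le1+e_l$, the vector $w$ is within distance $\|e\|$ of $[-1,1]^{2N}$. Using $\|\bar J\|\le C_0\sqrt N$, we get
\begin{equation}\label{eq:excess}
\begin{aligned}
w^\top\bar Jw&\le\opt(J)+C_0\sqrt N\big(2\sqrt{2N}\,\|e\|+\|e\|^2\big)\\
&\le\opt(J)+\tfrac12\gamma_0N^{3/2}+C_3\sqrt N\|e\|^2
\end{aligned}
\end{equation}
for an absolute constant $C_3\ge1$.

Suppose $m_l>0$, and let $t=(m_l/4)^{1/b}$. The event $\varrho_b(j,l)\le t$ has probability at most $2^{-s}+m_l/2$. So a mass of at least $m_l/2$ has label $l$ and satisfies $\varrho_b(j,l)>t$. The label fixes $s_2$ digits of $j$, so $m_l\le2^{-s_2}$. As $b\ge1$, this gives $m_l^{1/b-1}\ge2^{s_2}\eps\ge\sqrt N\eps$. Therefore
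\[
\EE_\pi\,\varrho_b(j,l(z))\ge\frac18\sum_lm_l^{1+1/b}\ge\frac18\,\eps\,4^{-s}\sqrt N\|e\|^2 .
\]
With $\eta=1/(8C_3)$, this absorbs the last term of \eqref{eq:excess}. Thus $2\cE(\pi)\ge-\eta\eps4^{-s}(\opt(J)+\frac12\gamma_0N^{3/2})$. Comparing with \eqref{eq:relaxed} gives $\gap_r\ge\gamma\,\eps N^{-1/2}\ge\gamma\,r^{-1/2-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(iii)]
Choose $r_1<r_2<\cdots$ with $\vartheta(r_k)\le32^{-k}$. Let $(\cX_k,\cY_k,c_k)$ be the instance just constructed for level $r_k$, and let $\gw_k$ be its value. Put $\cX=\{o\}\sqcup\bigsqcup_{k\ge1}\cX_k$, with $h=2^{-k}$ on $\cX_k$ and $h(o)=0$. Scale the measure of $\cX_k$ by $2^{-k}$ and its metric by $4^{-k}$. Points in different pieces are at distance $|h(x)-h(x')|$. Define $\cY$ likewise. The space $\cX$ is compact, and it is covered by $1+\log_2(1/\eps)+2\sum_k(4^{-k}/\eps)^a\le K\eps^{-a}$ balls of radius $\eps$. The same holds for $\cY$ with $b$ in place of $a$.

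Define
\[
c(z,z')=|h(x)-h(y)|+\sum_k4^{-k}c_k(z,z')\,\one[z,z'\in\cX_k\times\cY_k].
\]
This cost is Lipschitz because the $k$-th piece is at distance at least $2^{-k-1}$ from all others.

Given a coupling $\pi$, let $\delta_k=2^{-k}-\pi(\cX_k\times\cY_k)$. Delete the mass outside the blocks $\cX_k\times\cY_k$, and couple the two leftover measures of mass $\delta_k$ inside each block. The contribution of $|h(x)-h(y)|$ drops by at least $\sum_k2^{-k-1}\delta_k$. The rest of the objective rises by at most $\sum_k2\cdot8^{-k}\delta_k$, which is no larger. Hence $\gw=\sum_k16^{-k}\gw_k$.

Apply Lemma \ref{lem:transfer} to the couplings that use the family $\pi_w$ on block $k$ and a fixed optimal coupling on every other block. This gives $\gap_{r_k}\ge\gamma16^{-k}r_k^{-1/2-1/d}$, and $\gamma16^{-k}\ge\vartheta(r_k)$ for all large $k$.
\end{proof}

\subsection{Distortion costs}

Here the cost is prescribed, so $J$ has to be encoded in the two metrics. We assemble the spaces from finitely many parts, $\cX=\bigsqcup_t\cX_t$ and $\cY=\bigsqcup_t\cY_t$. The parts $\cX_t$ and $\cY_t$ are finite and carry uniform measures of the same mass $\lambda_t$, and the numbers $\lambda_t$ are distinct. Each part has a metric $\varrho\le1$.

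Let $F$ be a symmetric function on pairs of points in different parts of $\cX$. We require that $|F|\le5$, and that $F$ be $4$-Lipschitz for $\varrho$ in each variable on each part. For a small $\eta>0$ and $\eta'=4^{-q}\eta$, put
\[
d_{\cX}=\eta\varrho\ \text{ within a part},\qquad d_{\cX}^q=2^{-q}+\eta'F\ \text{ between parts}.
\]
Define $d_{\cY}$ in the same way from a function $G$. A \emph{block coupling} is a coupling of the form $\sum_t\lambda_t\pi^t$, where $\pi^t$ couples the uniform laws on $\cX_t$ and $\cY_t$. Between two different blocks the cost \eqref{eq:distortion} equals $(\eta')^p|F-G|^p$.

\begin{lemma}\label{lem:block}
If $\eta$ is small enough in terms of $p$, $q$ and the $\lambda_t$ only, then $d_{\cX}$ and $d_{\cY}$ are metrics of diameter at most one, and $\gw$ is attained by a block coupling.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
For small $\eta$, distances between parts lie in $[0.4,0.6]$. The only triangle inequality that is not immediate is $|d(x,x'')-d(x',x'')|\le\eta\varrho(x,x')$, for $x,x'$ in one part and $x''$ in another. It holds because $t\mapsto t^{1/q}$ is $4^{q-1}$-Lipschitz on $[4^{-q},1]$.

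Let $c^0$ be the cost obtained by setting $\eta=0$, so that $\|c-c^0\|_\infty\le C_{p,q}\eta$. It equals $2^{-pq}$ if exactly one of the pairs $(x,x')$ and $(y,y')$ lies within a part, and zero otherwise. Let $g=\min_{t\ne t'}|\lambda_t-\lambda_{t'}|$, and let $\pi$ be a coupling with mass $m$ outside the blocks. For $z\in\cX_t\times\cY_{t'}$ with $t\ne t'$,
\[
\int c^0(z,\cdot)\,d\pi=2^{-pq}\,\pi\big((\cX_t\times\cY)\,\triangle\,(\cX\times\cY_{t'})\big)\ge2^{-pq}g .
\]
Recoupling the off-block mass inside the blocks gives a block coupling $\pi'$ with $\|\pi-\pi'\|_1\le2m$. The cost $c^0$ vanishes on the support of $\pi'\otimes\pi'$. Hence $\cE(\pi)-\cE(\pi')\ge m(2^{-pq}g-4C_{p,q}\eta)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}(ii)]
Write $N=2^s$ and $\eps=2^{-(s+1)/b}$. The parts $\cY_1$ and $\cY_2$ are copies of $\{0,1\}^s\times\{\pm1\}$, with points $(j,\beta)$. They carry the metric $\varrho_b$, with $\beta$ read as the \emph{last} digit, so their smallest non-zero distance is $\eps$. Every point of $\cX_1$ and $\cX_2$ will have a sign $\alpha$. For a block coupling put
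\[
u_j=\EE_{\pi^1}[\alpha\beta\mid j],\qquad v_j=\EE_{\pi^2}[\alpha\beta\mid j].
\]
We will find a constant $\Theta$ such that every block coupling satisfies
\begin{equation}\label{eq:goal}
\cE(\pi)\ge\Theta-2\lambda_1\lambda_2(\eta')^p\,\eps N^{-2}\,u^\top Jv .
\end{equation}
We will also find \emph{reference couplings}, one for each $(u,v)\in\{\pm1\}^{2N}$, which have the form required by Lemma \ref{lem:transfer} and give equality in \eqref{eq:goal}. The number of parts, their masses and $\eta$ will not depend on $s$. The spaces then lie in $\FX(a,K)$ and $\FX(b,K)$ with $K$ independent of $r$. Lemmas \ref{lem:transfer} and \ref{lem:block} and Proposition \ref{prop:dense} give
\[
\gap_r\ge2\lambda_1\lambda_2(\eta')^p\gamma_0\,\eps N^{-1/2}\ge\gamma\,r^{-1/2-1/b},
\]
as required.

\medskip
[The case $p=1$]: We use only two parts, of masses $1/3$ and $2/3$. Let $\cX_1$ and $\cX_2$ be copies of $\{\pm1\}$ with $\varrho(1,-1)=\eps$. Between parts $1$ and $2$ put $F=\eps\alpha\alpha'$ and $G=\eps\beta\beta'J_{jj'}$. Then $|F-G|=\eps(1-\alpha\beta\alpha'\beta'J_{jj'})$, which produces the bilinear term of \eqref{eq:goal}. Within a block we have $d_{\cY}\ge d_{\cX}$ unless $y=y'$, so
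\[
c=d_{\cY}^q-d_{\cX}^q+2d_{\cX}^q\,\one[y=y'].
\]
The integrals of the first two terms are fixed by the marginals. The last term is non-negative. It vanishes for the reference couplings, which are given by $\alpha=\beta u_j$ on block $1$ and $\alpha=\beta v_j$ on block $2$. This proves \eqref{eq:goal}. The space $\cX$ has four points, so it lies in $\FX(a,4)$ for every $a$.

\medskip
[The case $p>1$ and $1\le a\le b$]: Now the cost within a block rewards correlation between $\alpha$ and the leading digits of $j$. We add anchor points that penalize this more strongly.

Let $\cX_1$ and $\cX_2$ be copies of $\{\pm1\}\times\{0,1\}^s$, with points $(\alpha,i)$. They carry the metric $\varrho_a$, with $\alpha$ read as the \emph{first} digit. Fix an integer $S$ with $2^{-S/b}\le1/3$. For each residue $e$ modulo $S$, add a one-point part $o_e$ to both spaces. Let $\lambda_1=\tau$ and $\lambda_2=2\tau$, with $\tau$ small, and give the anchors distinct masses of at least $1/(2S)$. Put
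\[
f_e(i)=\sum_{k\equiv e}2^{-k/a}i_k,\qquad g_e(j)=\sum_{k\equiv e}2^{-k/b}j_k .
\]
Both functions take values in $[0,3/2]$. Let $\iota$ be the inverse of the odd increasing function $t\mapsto\frac12(|1+t|^p-|1-t|^p)$. This function is at least $t$ on $[0,1]$, so $|\iota(t)|\le|t|$ for $|t|\le1$. Define
\[
\begin{array}{lll}
F=\alpha\alpha', & G=\iota(\eps\beta\beta'J_{jj'}) & \text{between parts $1$ and $2$},\\
F=3+f_e(i), & G=g_e(j) & \text{between part $1$ or $2$ and $o_e$},\\
F=0, & G=0 & \text{between anchors}.
\end{array}
\]
These functions are bounded by $5$. They are $4$-Lipschitz because $2^{-1/a}\ge1/2$, because $|\iota(\eps\beta\beta'J_{jj'})|\le\eps$, and because the digits from position $k$ on contribute at most $\frac322^{-k/a}$ to $f_e$ and $\frac322^{-k/b}$ to $g_e$.

The reference couplings are given by $i=j$, together with $\alpha=\beta u_j$ on block $1$ and $\alpha=\beta v_j$ on block $2$. Between blocks $1$ and $2$ we have the identity
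\[
|F-G|^p=\tfrac12\big(|1+G|^p+|1-G|^p\big)-\eps\,\alpha\beta\alpha'\beta'J_{jj'} .
\]
The first term depends only on $(y,y')$, and the second gives the bilinear term of \eqref{eq:goal}. Pairs of anchors cost nothing.

It remains to consider, for $t\in\{1,2\}$, the interaction of block $t$ with the anchors and with itself. We show that the sum of these is minimized by every reference coupling. Let $\PP$ and $\EE$ refer to $\pi^t$. Let $k^*$ be the first position at which $i$ and $j$ differ, with $k^*=\infty$ if $i=j$, and put
\[
\Xi=\EE\,2^{-k^*(1+1/b)} .
\]

\emph{Step 1 (Interaction with the anchors).} Fix $e$, and list the strings $(i_k)_{k\equiv e}$ in lexicographic order, starting from rank $0$. Let $I$ and $I'$ be the ranks of the strings of $i$ and $j$. They have the same law. Write $\mathsf f_m$ and $\mathsf g_m$ for the values of $f_e$ and $g_e$ at rank $m$. If the strings of ranks $m-1$ and $m$ first differ at position $k$, then by the choice of $S$,
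\[
\mathsf f_m-\mathsf f_{m-1}\ge\tfrac122^{-k/a},\qquad\mathsf g_m-\mathsf g_{m-1}\ge\tfrac122^{-k/b}.
\]
Let $\Psi(m,m')=(3+\mathsf f_m-\mathsf g_{m'})^p$. The second derivative of $x\mapsto x^p$ is bounded below on $[3/2,9/2]$, so
\[
-\Delta\Psi(m,m')\ge\gamma\,(\mathsf f_m-\mathsf f_{m-1})(\mathsf g_{m'}-\mathsf g_{m'-1}).
\]
As in the classical proof that monotone couplings are optimal \cite{CSS76}, \eqref{eq:sbp} gives
\[
\EE\Psi(I,I')-\EE\Psi(I,I)=\sum_{m,m'\ge1}-\Delta\Psi(m,m')\Big[\PP(I\ge\max\{m,m'\})-\PP(I\ge m,\,I'\ge m')\Big].
\]
Every bracket is non-negative. For $m=m'$ it equals $\frac12\PP(\min\{I,I'\}<m\le\max\{I,I'\})$. If $k^*\equiv e$, then for some $m$ in this range the strings of ranks $m-1$ and $m$ first differ at $k^*$. So the left-hand side is at least $\gamma_3\,\EE\big[2^{-k^*(1/a+1/b)}\one[k^*\equiv e]\big]$, where $\gamma_3>0$ depends only on $p$.

We sum over $e$ and use $a\ge1$. The interaction of block $t$ with the anchors exceeds its reference value, which does not depend on $(u,v)$, by at least
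\begin{equation}\label{eq:anchor}
\lambda_tS^{-1}(\eta')^p\gamma_3\,\Xi .
\end{equation}

\emph{Step 2 (Interaction within the block).} For $0\le k,l\le s+1$, let $\Psi(k,l)$ now be the value of $|\varrho_a(x,x')^q-\varrho_b(y,y')^q|^p$ when $x,x'$ share exactly $k$ leading digits and $y,y'$ share exactly $l$. Convexity of $|\cdot|^p$ gives $m_{kl}:=-\Delta\Psi(k,l)\ge0$. Telescoping in $k$ gives $\sum_km_{kl}\le2pq\,2^{-l/b}$. By \eqref{eq:sbp}, the interaction of the block with itself is
\[
\mathrm{const}-\lambda_t^2\eta^{pq}\sum_{k,l=1}^{s+1}m_{kl}Q_{kl},
\]
where $Q_{kl}$ is the probability under $\pi^t\otimes\pi^t$ that $x,x'$ share at least $k$ leading digits and $y,y'$ share at least $l$.

The marginals force $Q_{kl}\le2^{-\max\{k,l\}}$. Every reference coupling attains this bound when $l<k$ or $l=s+1$. In the remaining case $k\le l\le s$, every reference coupling has $Q_{kl}=2^{-l-1}$, because under it $\alpha$ is independent of $j$. For a general coupling, let $B$ range over the sets of strings with a given prefix of length $l$. Then
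\[
Q_{kl}\le Q_{1l}=2^{-l-1}+\frac12\sum_B\big(\EE\,\alpha\one[j\in B]\big)^2 .
\]
Each expectation is at most $2^{-l}$ in absolute value. Since $\EE\,\alpha\one[i\in B]=0$, these absolute values sum to at most $2\PP(k^*\le l)$. Thus $Q_{kl}\le2^{-l-1}+2^{-l}\PP(k^*\le l)$. The interaction therefore falls below its reference value by at most
\begin{equation}\label{eq:self}
\lambda_t^2\eta^{pq}\cdot2pq\sum_{l=1}^s2^{-l(1+1/b)}\PP(k^*\le l)\le4pq\,\lambda_t^2\eta^{pq}\,\Xi .
\end{equation}

\emph{Step 3 (Choice of constants).} For $\eta\le1$ we have $(\eta')^p\ge4^{-pq}\eta^{pq}$. So \eqref{eq:anchor} dominates \eqref{eq:self} once $\tau\le4^{-pq}\gamma_3/(8pqS)$, whatever the values of $\eta$ and $s$. Fix such a $\tau$, then the masses of the anchors, and finally $\eta$ as in Lemma \ref{lem:block}. This proves \eqref{eq:goal}, with equality for the reference couplings.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

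For Lipschitz costs on spaces of total dimension $d>2$, the hierarchy of \cite{TNS25b} reaches accuracy $\eps$ at a level of order $\eps^{-2d/(d+2)}$, and in the worst case not earlier. Distortion costs with $p\ge2$ replace the total dimension by the larger of the two dimensions. For $p=2$ and kernels of negative type, level $O(1/\eps)$ suffices in every dimension.

The proofs of Theorems \ref{thm:lip}(i) and \ref{thm:dist}(i) use only (Sym) and (Mar), while the measures in our lower bounds also satisfy (PSD+). So wherever these bounds match, the semidefinite constraint does not improve the order of the worst-case error.

\subsection{Future directions}

{\bf Low dimensions.} When the dimension $d$ of Theorem \ref{thm:lip} or \ref{thm:dist} is less than $2$, we prove the bound $O(1/r)$ but no matching lower bound. At $d=2$ our upper bounds contain logarithms that may be removable. The constraint (PSD+) may well improve the rate for $d<2$.

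{\bf The remaining distortion costs.} For $d>2$, the exponents in Theorem \ref{thm:dist} agree when part (ii) applies and $a\le(p-1)b$. We do not know the sharp exponent when $1\le p<2$ and $a>(p-1)b$, or when $p>1$ and $a<1$. We also do not know whether the logarithm is needed when the maximum defining $d$ is attained more than once. Finally, the instances in Theorems \ref{thm:dist}(ii) and \ref{thm:neg}(ii) depend on $r$, and particular geometries may allow faster convergence.

\begin{thebibliography}{BGGLT19}

\bibitem[BBFS22]{BBFS22} M.~Berta, F.~Borderi, O.~Fawzi and V.~B. Scholz. Semidefinite programming hierarchies for constrained bilinear optimization. \emph{Mathematical Programming}, 194, 2022.

\bibitem[BGGLT19]{BGGLT19} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee and M.~Tulsiani. Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness. In \emph{SODA}, 2019.

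\bibitem[BGK23]{BGK23} M.~Berta, L.~Gavalakis and I.~Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.

\bibitem[BH13]{BH13} F.~G. S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.

\bibitem[BRS11]{BRS11} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem[CGS11]{CGS11} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[CNKS24]{CNKS24} J.~Chen, B.~T. Nguyen, S.~H. Koh and Y.~S. Soh. Semidefinite relaxations of the Gromov-Wasserstein distance. In \emph{NeurIPS}, 2024.

\bibitem[CSS76]{CSS76} S.~Cambanis, G.~Simons and W.~Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 36, 1976.

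\bibitem[DF80]{DF80} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Annals of Probability}, 8, 1980.

\bibitem[GJK24]{GJK24} L.~Gavalakis, O.~Johnson and I.~Kontoyiannis. Finite de Finetti bounds in relative entropy. arXiv:2407.12921, 2024.

\bibitem[Gri01]{Gri01} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

\bibitem[HKW26]{HKW26} Y.~Hur, Y.~Khoo and J.~Wang. Distance profile distance hierarchy for Gromov--Wasserstein. arXiv:2612.37398, 2026.

\bibitem[JKR19]{JKR19} V.~Jain, F.~Koehler and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019.

\bibitem[M\'em11]{Mem11} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11, 2011.

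\bibitem[MR17]{MR17} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.

\bibitem[OWWZ14]{OWWZ14} R.~O'Donnell, J.~Wright, C.~Wu and Y.~Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{SODA}, 2014.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Sch08]{Sch08} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem[TNS25a]{TNS25a} H.~A. Tran, B.~T. Nguyen and Y.~S. Soh. Sum-of-squares hierarchy for the Gromov Wasserstein problem. arXiv preprint, 2025.

\bibitem[TNS25b]{TNS25b} H.~A. Tran, B.~T. Nguyen and Y.~S. Soh. Moment sum-of-squares hierarchy for Gromov Wasserstein: continuous extensions and sample complexity. arXiv preprint, April 2025.

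\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZKSP26]{ZKSP26} J.~A. Zeiss, G.~Ko{\ss}mann, R.~Schwonnek and M.~Pl\'avala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.

\end{thebibliography}

\end{document}
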